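# SEQUENTIAL QUADRATIC PROGRAMMING WITH POWELL'S DAMPED BFGS UPDATE: CONVERGENCE WITHOUT HYPOTHESES ON THE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential quadratic programming with Powell's damped BFGS update, combined with the second-order correction and arc search of Bonnans and Launay. The data have locally Lipschitz second derivatives. The solution satisfies linear independence of the active gradients and the strong second-order sufficient condition; strict complementarity may fail, and the Hessian of the Lagrangian may be indefinite. For every positive definite initial matrix and a large enough penalty parameter, we prove local convergence, with error at most $k^{-k/25}$ for large $k$. No boundedness, curvature or Dennis–Moré condition is imposed on the matrices. With a reset test the method converges globally, provided that the iterates are bounded and the linearized constraints are qualified. If a limit point is a solution of the above type, the resets stop and the same rate holds. An example shows that this R-superlinear convergence need not be Q-superlinear.

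**Key words.** nonlinear programming, sequential quadratic programming, damped BFGS update, second-order correction, superlinear convergence

**AMS subject classifications.** 90C30, 90C53, 90C55, 65K05

## 1. Introduction.

**1.1. The problem and the update.** Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz second derivatives, and consider

$$(P)\qquad \min f(x)\ ;\ g(x)\ll0 .$$

Our notation is that of Bonnans and Launay [3]. The indices are split into two sets $I$ and $J$, and $z\ll0$ stands for $z_I\le0$, $z_J=0$. The vector $z^\sharp$ has components $z_i^+$ on $I$ and $z_i$ on $J$. The Lagrangian is $L(x,\lambda):=f(x)+\lambda^tg(x)$, and $x$ is *stationary*, with multiplier $\lambda$, when

$$\nabla_xL(x,\lambda)=0,\quad g(x)\ll0,\quad \lambda_I\ge0,\quad \lambda^tg(x)=0.\tag{1}$$

We write $|\cdot|$ for the Euclidean norm and its operator norm. All matrices named $B$ are symmetric positive definite, and we set

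$$|z|_B^2:=z^tBz,\qquad \kappa(B):=\max(|B|,|B^{-1}|).$$

Sequential quadratic programming (SQP) takes its direction from the convex problem

$$Q(x,B)\qquad \min_d\ f'(x)d+\tfrac12d^tBd\ ;\ g(x)+g'(x)d\ll0,$$

whose solution $d$ and multipliers $\mu$ are characterized by

$$\nabla f(x)+Bd+g'(x)^t\mu=0,\quad g(x)+g'(x)d\ll0,\quad\mu_I\ge0,\quad\mu^t(g(x)+g'(x)d)=0.\tag{2}$$

The usual way of revising $B$ from first derivatives is due to Powell [14]. Fix $\sigma\in(0,1)$; his value is $1/5$. Given a step $s\neq0$ and the corresponding change $y$ in the gradient of the Lagrangian, set

$$\begin{gathered}\omega:=\frac{(1-\sigma)s^tBs}{\max\{(1-\sigma)s^tBs,\ s^tBs-s^ty\}},\qquad \tilde y:=\omega y+(1-\omega)Bs,\\ U(B,s,y):=B-\frac{Bss^tB}{s^tBs}+\frac{\tilde y\tilde y^t}{s^t\tilde y}.\end{gathered}\tag{3}$$

Then $s^t\tilde y=\max(s^ty,\sigma s^tBs)$, so $U(B,s,y)$ is positive definite. The update is said to be *damped* when $\omega<1$.

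**1.2. Local study.** Let $\bar x$ be stationary with multiplier $\bar\lambda$. Put $H:=\nabla_x^2L(\bar x,\bar\lambda)$ and

$$A:=\{i\ ;\ g_i(\bar x)=0\},\qquad I^*:=J\cup\{i\in I\ ;\ \bar\lambda_i>0\},\qquad I^0:=A\setminus I^*.$$

Our hypotheses at $\bar x$ are those of [3]:

$$\text{the vectors }\nabla g_i(\bar x),\ i\in A,\text{ are linearly independent},\tag{4}$$

$$d^tHd>0\quad\text{for all }d\in\ker g'_{I^*}(\bar x)\setminus\{0\}.\tag{5}$$

We do not assume strict complementarity, that is, $I^0=\emptyset$.

The classical local theory of variable metric SQP [9] needs $H$ to be positive definite. The update (3) was designed for the case where it is not. Powell [15] proved an R-superlinear rate in that case, but he assumed, among other things, that the iterates converge. To our knowledge local convergence has not been proved for this update; see the discussions in [1] and [6].

The positive results that we know of change the update or restrict the problem. Tapia [17] and Byrd, Tapia and Zhang [6] use the structure of the augmented Lagrangian. Byrd and Nocedal [5] update a reduced Hessian for equality constraints. Fernández [8] gives a local quasi-Newton theory for stabilized SQP. Explicit superlinear rates for BFGS are known without constraints [16] and, recently, for convex problems with linear equality constraints [11]. When second derivatives are available, (4) and (5) can be weakened considerably [2], [18]; we do not pursue that direction.

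**1.3. Globalization.** Following Han [10], steps are judged by the exact penalty function

$$\theta_r(x):=f(x)+r\,h(x),\qquad h(x):=\|g(x)^\sharp\|_1 .$$

This function may reject good steps, which is the Maratos effect. Mayne and Polak [13] remedied this with a second-order correction. Bonnans and Launay [3] found a correction that works without strict complementarity.

Their main result [3, Theorem 4.1] supposes that the linearized constraints are always feasible with independent active gradients, and that the iterates are bounded. It yields stationary limit points, and Q-superlinear convergence to a limit point satisfying (5), under three conditions on the Hessian approximations:

(a) these matrices, and the directions they produce, are bounded;

(b) their curvature along the tangential part of the direction is large enough;

(c) they satisfy a projected Dennis–Moré condition.

No update is shown there to have these properties. Conditions of this kind are customary in global and superlinear convergence theorems for quasi-Newton SQP.

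**1.4. Our contribution.** We remove (a), (b) and (c) when the matrices are generated by (3). We keep the correction and the arc search of [3]. The penalization of the displacement used there is set to zero, since our subproblems are strictly convex.

Theorem 3.1 is local. Under (4) and (5), for any initial matrix and any $r>\|\bar\lambda\|_\infty$, the method converges from all points near enough to $\bar x$, and

$$|x^k-\bar x|\le k^{-k/25}\quad\text{for all large }k.\tag{6}$$

The update (3) is applied at every iteration, without skipping or modification.

Theorem 4.1 is global. It assumes bounded iterates and a Mangasarian–Fromovitz condition on the linearized constraints, which is weaker than the qualification in [3]. We add a test that resets a very ill-conditioned matrix. If a limit point satisfies (4) and (5), we prove that this test acts only finitely often and that (6) holds.

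The rate (6) is R-superlinear. The convergence is also Q-superlinear if the active constraints are affine, and in general it can fail to be so only if infinitely many steps reduce the error with order at least $1.8$. Section 5 shows that this failure does occur. Thus (c) can be false for Powell's update, and the theorem of [3] cannot give our result.

The proof compares two growth rates. We measure the quality of $B$ by a function $V(B)$ of the order of $\ln\kappa(B)$. A nearly tangential step does not increase $V$, up to a summable error. Any other step multiplies $V$ by at most $7/3$, up to an additive constant. Because of the correction, the logarithm of the error is multiplied by at least $2.7$ between two steps of the second kind. So the matrices may degenerate, but too slowly to matter. The correction is essential to this argument, and the method without it is not covered.

Separating the steps that are not nearly tangential is an idea of Powell [15]. Potential functions for BFGS come from Byrd and Nocedal [4], and logarithmic potentials with a variable-metric measure of progress from Rodomanov and Nesterov [16]. Our $V$ is a log-determinant divergence in the sense of [7]. The reset test is in the spirit of the cautious updates of Li and Fukushima [12].

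## 2. Some properties of the damped update.

In this section $C$ denotes constants that depend only on $n$ and $\sigma$, unless stated otherwise. Define

$$\varphi(t):=\ln\frac{1+3t}4-\frac34\ln t,\qquad V(B):=\ln\det\frac{\mathrm{Id}+3B}4-\frac34\ln\det B .$$

Thus $V(B)$ is the sum of $\varphi$ over the eigenvalues of $B$. As a function of $\ln t$, $\varphi$ is convex with slope in $[-1,1]$. Its minimum is $\varphi(1)=0$, and $\varphi''(1)>0$. Since $\varphi(t)\ge\frac34\ln\frac1t-\ln4$ and $\varphi(t)\ge\frac14\ln t-\ln\frac43$, we have

$$\ln|B^{-1}|\le\tfrac43V(B)+2,\qquad \ln\kappa(B)\le4V(B)+2,\qquad V(B)\le n\ln\kappa(B).\tag{7}$$

The value of $U(B,s,y)$ is unchanged when $(s,y)$ is multiplied by a nonzero scalar. We first bound the harm that one update can do.

**LEMMA 2.1.** *If $|y|\le\Lambda|s|$, then $V(U(B,s,y))\le\frac73V(B)+C$, where $C$ also depends on $\Lambda$.*

*Proof.* Take $|s|=1$, and put $a:=s^tBs$ and $B_+:=U(B,s,y)$. By convexity, $\tilde y^t(\mathrm{Id}+3B)^{-1}\tilde y\le\Lambda^2+a/3$. Since $B_+\preceq B+\tilde y\tilde y^t/(\sigma a)$,

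$$\frac{\det(\mathrm{Id}+3B_+)}{\det(\mathrm{Id}+3B)}\le1+\frac{3\Lambda^2+a}{\sigma a}\le C(1+|B^{-1}|).$$

Also $\det B_+/\det B=s^t\tilde y/a\ge\sigma$. Hence $V(B_+)\le V(B)+\ln(1+|B^{-1}|)+C$, and the first inequality in (7) concludes. □

Next we consider the ideal case $y=s$.

**LEMMA 2.2.** *Let $|s|=1$, $a:=s^tBs$, $B^*:=U(B,s,s)$ and $D:=V(B)-V(B^*)$. Then $D\ge0$ and*

$$\mathrm{Id}+B\preceq C\exp(D)\,(\mathrm{Id}+B^*),\qquad 1/a\le C\exp(4D/3).\tag{8}$$

*Moreover, there is $D_0>0$, depending only on $\sigma$, such that $D\le D_0$ implies*

$$(a-1)^2+|(B-\mathrm{Id})s|^2_{(\mathrm{Id}+B)^{-1}}\le CD.\tag{9}$$

*Proof.* In an orthonormal basis beginning with $s$,

$$B=\begin{pmatrix}a&b^t\\ b&S+bb^t/a\end{pmatrix},$$

with $S$ positive definite. The matrix $B^*$ has the same form and the same $S$, with $a$ and $b$ replaced by

$$a^*=\omega+(1-\omega)a=\max(1,\sigma a),\qquad b^*=(1-\omega)b .$$

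Put $q:=3b^t(\mathrm{Id}+3S)^{-1}b$. Taking Schur complements gives

$$\begin{aligned}V(B)&=V(S)+\varphi(a)+\ln\Big(1+\frac q{a(1+3a)}\Big),\\ V(B^*)&=V(S)+\varphi(a^*)+\ln\Big(1+\frac{(1-\omega)^2q}{a^*(1+3a^*)}\Big).\end{aligned}$$

If $\sigma a\le1$, then $\omega=a^*=1$, and so

$$D=\varphi(a)+\ln\Big(1+\frac q{a(1+3a)}\Big).\tag{10}$$

If $\sigma a>1$, then $a^*=\sigma a$ and $1-\omega\le\sigma$. The logarithm in $V(B^*)$ is then at most the one in $V(B)$. By convexity of $\varphi$ in $\ln t$,

$$D\ge\varphi(a)-\varphi(\sigma a)\ge\varphi(1/\sigma)>0 .$$

Thus $D\ge0$ in both cases. The bound on $1/a$ is trivial if $a>1$ and follows from (10) otherwise.

Let $D\le D_0:=\varphi(1/\sigma)/2$. Then (10) holds, whence $(a-1)^2+q\le CD$. The lower right block of $(\mathrm{Id}+B)^{-1}$ is at most $(\mathrm{Id}+S)^{-1}\preceq3(\mathrm{Id}+3S)^{-1}$. As $(B-\mathrm{Id})s=(a-1,b)$, the second term in (9) is at most $2(a-1)^2+2q$. This proves (9).

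Finally, the Cauchy–Schwarz inequality gives

$$\tilde y\tilde y^t/a^*\preceq\omega ss^t+(1-\omega)Bss^tB/a\preceq\mathrm{Id}+B .$$

Hence the eigenvalues of $\mathrm{Id}+3B^*$ relative to $\mathrm{Id}+3B$ are at most $4$. Their product is $\exp(-D)(a^*/a)^{3/4}\ge\sigma\exp(-D)$. So each is at least $4^{1-n}\sigma\exp(-D)$, which gives the first part of (8). □

We now relate $D$ to the progress made on a model problem, the minimization of $\frac12|\xi|^2$ over a closed convex cone $\mathcal C$. For $\xi\in\mathcal C$ set

$$m(\xi,B):=\max_{\xi+z\in\mathcal C}\Big\{-\xi^tz-\tfrac12|z|^2_{\mathrm{Id}+B}\Big\}=\tfrac12\max_{w\in\mathcal C}\big\{|\xi|^2-|w|^2-|w-\xi|_B^2\big\}.$$

For $\xi,\xi'\in\mathcal C$ and $t\ge1$ we have

$$\frac{|\xi|^2}{4\kappa(B)}\le m(\xi,B)\le\frac{|\xi|^2}2,\tag{11}$$

$$\mathrm{Id}+B\preceq t(\mathrm{Id}+B')\ \Longrightarrow\ m(\xi,B')\le t\,m(\xi,B),\tag{12}$$

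$$|m(\xi',B)-m(\xi,B)|\le C\kappa(B)(|\xi|+|\xi'|)\,|\xi'-\xi|.\tag{13}$$

For the lower bound in (11) take $z=-\xi/(1+|B|)$. For (12) replace $z$ by $z/t$. For (13) use the second formula, in which the maximizer satisfies $|w|\le|\xi|$.

**LEMMA 2.3.** *Let $\xi\in\mathcal C\setminus\{0\}$, and let $d^*$ minimize $\xi^td+\frac12|d|_B^2$ subject to $\xi+d\in\mathcal C$. Then*

$$|\xi|/(2\kappa(B))\le|d^*|\le\kappa(B)|\xi| .$$

*Define $a$, $B^*$ and $D$ as in Lemma 2.2 with $s=d^*/|d^*|$. Then*

(i) *$m(\xi+\rho d^*,B^*)\le C\exp(4D)\,m(\xi,B)$ for all $\rho\in[0,1]$;*

(ii) *$m(\xi+d^*,B^*)\le CD\,m(\xi,B)$ if $D\le D_0$.*

*Proof.* Optimality means that

$$(\xi+Bd^*)^t(w-\xi-d^*)\ge0\quad\text{for all }w\in\mathcal C.\tag{14}$$

The choice $w=\xi$ gives $-\xi^td^*\ge|d^*|_B^2$, and $w=0$ gives $|\xi|^2\le(1+|B|)|\xi||d^*|$. The bounds on $|d^*|$ follow. Taking $z=ad^*/(1+a)$ in the definition of $m$, we also get

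$$m(\xi,B)\ge\frac{a^2|d^*|^2}{2(1+a)}.\tag{15}$$

(i) Let $\xi_+:=\xi+\rho d^*$. We have $|\xi_+|^2\le|\xi|^2+|d^*|^2$ and $|w-\xi_+|_B^2\ge\frac12|w-\xi|_B^2-a|d^*|^2$. By (12) and (15),

$$m(\xi_+,B)\le m(\xi,B/2)+\tfrac12(1+a)|d^*|^2\le\big(2+(1+1/a)^2\big)\,m(\xi,B).$$

Now apply (8) and (12).

(ii) Let $\xi_+:=\xi+d^*$. If $\xi_++z\in\mathcal C$, then (14) gives $-\xi_+^tz\le z^t(B-\mathrm{Id})d^*$. By (9),

$$m(\xi_+,B)\le\tfrac12|(B-\mathrm{Id})d^*|^2_{(\mathrm{Id}+B)^{-1}}\le CD|d^*|^2 .$$

Since $1/a$ is bounded by (8), the conclusion follows from (15), (8) and (12). □

## 3. A locally convergent algorithm with fixed penalty parameter.

**ALGORITHM 1.**

0. Data: $x^0$, $B_0$, $r>0$, $\sigma,\beta\in(0,1)$, $\gamma\in(0,1/2)$; $k\leftarrow0$.
1. Compute the solution $d^k$ of $Q(x^k,B_k)$ and a multiplier $\mu^k$. If $d^k=0$, stop.
2. Let $v^k$ be the least-norm solution of
$$g(x^k+d^k)+g'(x^k)v\ll0,\quad\text{with equality for those }i\in I\text{ such that }\mu_i^k>0 .$$
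Take $v^k=0$ instead if there is no solution of norm at most $|d^k|$.
3. Put $\Delta_k:=r\,h(x^k)-f'(x^k)d^k$. Let $\rho_k$ be the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ such that
$$\theta_r(x^k+\rho d^k+\rho^2v^k)\le\theta_r(x^k)-\gamma\rho\Delta_k .$$
4. Set $s^k:=\rho_kd^k+\rho_k^2v^k$, $x^{k+1}:=x^k+s^k$, and
$$y^k:=\nabla_xL(x^{k+1},\mu^k)-\nabla_xL(x^k,\mu^k),\qquad B_{k+1}:=U(B_k,s^k,y^k).$$
5. $k\leftarrow k+1$; go to 1.

**THEOREM 3.1.** *Let $(\bar x,\bar\lambda)$ satisfy (1), (4) and (5). Let $r>\|\bar\lambda\|_\infty$, and let $B_0$ be any symmetric positive definite matrix. If $x^0$ is close enough to $\bar x$, then Algorithm 1 is well defined. It either stops at $\bar x$ or generates an infinite sequence with the following properties.*

(i) *The estimate (6) holds.*

(ii) *Suppose that the functions $g_i$, $i\in A$, are affine, or that $|x^{k+1}-\bar x|\ge|x^k-\bar x|^{1.8}$ for all large $k$. Then $\kappa(B_k)$ is bounded, $\rho_k=1$ for large $k$, and the convergence is Q-superlinear.*

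The proof comes at the end of the section, after four lemmas and a proposition. We begin with some notation.

Let $N:=g'_{I^*}(\bar x)$. By (5), $H+c_0N^tN$ is positive definite for some $c_0>0$. After a linear change of variables we may assume that

$$H+c_0N^tN=\mathrm{Id}.\tag{16}$$

The subproblem and the update are invariant under this change. Norms and $\kappa$ change by bounded factors, and step 2 now refers to an equivalent norm, which affects only the constants below.

From now on $C$ and $c$ are positive constants that depend on the problem and on $r,\sigma,\beta,\gamma$. The letter $e$ always denotes an error. We put

$$e:=|x-\bar x|,\qquad\ell:=\ln(1/e),\qquad\kappa:=\kappa(B),$$

$$\nu(x):=\sum_{i\in I^*}|g_i(x)|+\sum_{i\in I^0}g_i(x)^+,\qquad\delta(x):=\theta_r(x)-\theta_r(\bar x).$$

A subscript $k$ means evaluation at $(x^k,B_k)$.

Write $\theta_r=L(\cdot,\bar\lambda)+\pi$, where $\pi:=rh-\bar\lambda^tg$. Since $r>\|\bar\lambda\|_\infty$, inspection of each component shows that $\nu/C\le\pi\le C\nu$ near $\bar x$. By (16),

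$$L(x,\bar\lambda)-L(\bar x,\bar\lambda)=\tfrac12e^2+O(\nu(x)^2+e^3).$$

As $\nu(x)\le Ce$, it follows that near $\bar x$

$$(e^2+\nu(x))/C\le\delta(x)\le C(e^2+\nu(x))\le C'e.\tag{17}$$

**LEMMA 3.1.** *There is $\varepsilon_0>0$ with the following property. Let $e\le\varepsilon_0$. Assume either that $\kappa^2e\le\varepsilon_0$, or that $Q(x,B)$ has a solution $d$ with $|d|+|Bd|\le\varepsilon_0$. Then (2) has a unique solution $(d,\mu)$. It satisfies $\mu_i=0$ for $i\notin A$, $\mu_i>0$ for $i\in I^*\cap I$, and*

$$e/(C\kappa)\le|d|\le C\kappa e,\qquad|\mu-\bar\lambda|\le C\kappa^2e.\tag{18}$$

*Proof.* Consider the auxiliary problem

$$\min_d\ \nabla_xL(x,\bar\lambda)^td+\tfrac12|d|_B^2\ ;\quad g_{I^*}(x)+g'_{I^*}(x)d=0,\quad g_{I^0}(x)+g'_{I^0}(x)d\le0.$$

By (4) it has a feasible point of norm $O(e)$. Comparison with this point shows that its solution satisfies $|d|\le C\kappa e$. Its multiplier $\zeta$ obeys

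$$\nabla_xL(x,\bar\lambda)+Bd+g_A'(x)^t\zeta=0,\qquad\zeta^t(g_A(x)+g_A'(x)d)=0,\tag{19}$$

so that $|\zeta|\le C(e+\kappa|d|)\le C\kappa^2e$.

If $\kappa^2e$ is small, then $d$ and $\mu:=\bar\lambda+\zeta$ solve (2), where $\zeta$ is extended by zero. Under the other assumption, the constraints outside $A$ are inactive in $Q(x,B)$, and (4) gives $\mu-\bar\lambda=O(e+|Bd|)$. Then $\mu_i>0$ on $I^*\cap I$, so $d$ solves the auxiliary problem with $\zeta=(\mu-\bar\lambda)_A$. In both cases $\mu$ is unique by (4).

It remains to bound $|d|$ from below. Multiply the first equation in (19) by $x-\bar x$. Use the second equation together with $g_A'(x)(x-\bar x)=g_A(x)+O(e^2)$. This gives

$$(x-\bar x)^tH(x-\bar x)\le\kappa|d|e+C|\zeta|(|d|+e^2)+Ce^3 .$$

Also $N(x-\bar x)=O(|d|+e^2)$. Hence (16) yields $e^2\le C(\kappa|d|e+\kappa|d|^2+e^3)$, and so $e\le C\kappa|d|$. □

We call the pair $(x,B)$ *tame* if

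$$0<e\le\varepsilon\quad\text{and}\quad\ln\kappa\le2\ell^{0.9}.$$

The number $\varepsilon>0$ will be reduced finitely many times, and the constants do not depend on it. For any fixed $b>0$, tame pairs satisfy $C\kappa^c\le e^{-b}$ once $\varepsilon$ is small. In particular Lemma 3.1 applies to them. We write $O^*(t)$ for a quantity bounded by $C\kappa^ct$, and $(x_+,B_+)$ for the result of one iteration.

**LEMMA 3.2.** *At a tame pair the iteration is well defined, $|v|\le C|d|^2$, and the following hold.*

(i) *$\nu(x_+)\le(1-\rho)\nu(x)+C\rho|d|^3$. The last term can be omitted if $g_A$ is affine.*

(ii) *$\rho=1$ whenever $(1-\gamma)\big(|d|_B^2+\nu(x)/C\big)\ge(\frac12+C\kappa e)|d|^2$.*

(iii) *$|x_+-\bar x|\le C\kappa e$ and $\delta(x_+)\le\big(1-1/(C\kappa^4)\big)\delta(x)$.*

*Proof.* By (4), the system

$$g_A(x+d)+g_A'(x)v=g_A(x)+g'_A(x)d$$

has a solution of norm $O(|d|^2)$. This solution is feasible in step 2. So the correction is not discarded, and $|v|\le C|d|^2$.

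Let $x_\rho:=x+\rho d+\rho^2v$ for $\rho\in[0,1]$. Taylor's formula gives

$$g(x_\rho)=(1-\rho)g(x)+(\rho-\rho^2)\big[g(x)+g'(x)d\big]+\rho^2\big[g(x+d)+g'(x)v\big]+O(\rho^2|d|^3),$$

without remainder in the affine components. Both brackets are $\ll0$ and vanish on $I^*$. Now $\nu$ and $\pi$ are convex Lipschitz functions of $g$ that vanish on such vectors. This proves (i), and also

$$\pi(x_\rho)\le(1-\rho)\pi(x)+C\rho^2|d|^3 .$$

Next, $\nabla_xL(x,\bar\lambda)=O(e)$ and $H\preceq\mathrm{Id}$, so

$$L(x_\rho,\bar\lambda)\le L(x,\bar\lambda)+\rho\nabla_xL(x,\bar\lambda)^td+\rho^2(\tfrac12+C\kappa e)|d|^2 .$$

Since $\bar\lambda^t(g(x)+g'(x)d)=0$, we have $\Delta=\pi(x)-\nabla_xL(x,\bar\lambda)^td$. Adding the last two inequalities, we obtain

$$\theta_r(x_\rho)\le\theta_r(x)-\rho\Delta+\rho^2(\tfrac12+C\kappa e)|d|^2.\tag{20}$$

On the other hand, (2) and the closeness of $\mu$ to $\bar\lambda$ give

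$$\Delta=|d|_B^2+r\,h(x)-\mu^tg(x)\ge|d|_B^2+\nu(x)/C.\tag{21}$$

Point (ii) follows, and so does $\rho\ge\beta(1-\gamma)/\kappa$. By (17), (18) and (21), $\Delta\ge\delta(x)/(C\kappa^3)$. The test in step 3 now gives the second part of (iii). The first part follows from (18). □

An iteration from a tame pair is called *regular* if $\nu(x)\le e^{1.1}$, and *exceptional* otherwise. We apply §2 with the critical cone

$$\mathcal C:=\{z\ ;\ Nz=0,\ g'_{I^0}(\bar x)z\le0\}.$$

Let $\xi$ and $\xi_+$ be the projections of $x-\bar x$ and $x_+-\bar x$ onto $\mathcal C$.

**LEMMA 3.3.** *In a regular iteration, $e/2\le|\xi|\le e$, and there is $D\ge0$ such that*

$$V(B_+)\le V(B)-D+e^{1/20},\tag{22}$$

$$m(\xi_+,B_+)\le C(D+e^{1/20})\exp(4D)\,m(\xi,B).\tag{23}$$

*Moreover $\rho=1$ if $D\le D_1$, where $D_1>0$ is a constant.*

*Proof.* (a) *Comparison of the directions.* By (4), $|\xi-(x-\bar x)|\le C(\nu(x)+e^2)\le Ce^{1.1}$, which gives the bounds on $|\xi|$. Let $d^*$, $a$, $B^*$ and $D$ be as in Lemma 2.3. Both $\xi$ and $d^*$ lie in $\ker N$, so (16) gives $H\xi=\xi$ and $Hd^*=d^*$.

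By (4) and (18), there is $d^\circ=d+O^*(e^{1.1})$ such that

$$g_A'(\bar x)(\xi+d^\circ)=g_A(x)+g_A'(x)d .$$

Then $\xi+d^\circ\in\mathcal C$, and $g_A'(\bar x)^t\zeta$ is normal to $\mathcal C$ at this point. From (19),

$$\xi+Bd^\circ+g_A'(\bar x)^t\zeta=O^*(e^{1.1}).$$

So $d^\circ$ solves the problem defining $d^*$, with its linear term perturbed by $O^*(e^{1.1})$. Strong convexity gives

$$d=d^*+O^*(e^{1.1}),\qquad\text{while}\quad|d^*|\ge e/(4\kappa).\tag{24}$$

(b) *Comparison of the updates.* We have $s=\rho(d^*+O^*(e^{1.1}))$ and $y=Hs+O^*(e)|s|$. With $\hat s:=d^*/|d^*|$, this gives

$$(s,y)/(\rho|d^*|)=(\hat s,\hat s)+O^*(e^{0.1}).$$

Every denominator in (3) is at least $\min(\sigma,1-\sigma)s^tBs$. So $U(B,\cdot,\cdot)$ is Lipschitz near $(\hat s,\hat s)$ with constant $O^*(1)$, and $B_+=B^*+O^*(e^{0.1})$.

Since $V(B^*)\le V(B)$, (7) shows that $\kappa(B^*)=O^*(1)$. Therefore

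$$B^*/(1+t)\preceq B_+\preceq(1+t)B^*\quad\text{with }t=O^*(e^{0.1}).$$

Comparing eigenvalues gives $V(B_+)\le V(B^*)+nt$, which proves (22).

(c) *Progress.* As $\xi+\rho d^*\in\mathcal C$, we have $\xi_+=\xi+\rho d^*+O^*(e^{1.1})$. By (12), (13) and then (11),

$$m(\xi_+,B_+)\le2m(\xi+\rho d^*,B^*)+O^*(e^{2.1})\le2m(\xi+\rho d^*,B^*)+e^{1/20}m(\xi,B).$$

By (24), $|d|_B^2/|d|^2=a+O^*(e^{0.1})$. Since $1-\gamma>\frac12$, (9) and Lemma 3.2(ii) provide $D_1\in(0,D_0]$ such that $\rho=1$ when $D\le D_1$. In that case (23) follows from Lemma 2.3(ii). When $D>D_1$ it follows from Lemma 2.3(i). □

The next lemma contains the comparison of growth rates announced in §1.4.

**LEMMA 3.4.** *Assume that $(x^i,B_i)$ is tame for $0\le i<k$ and that $x^k\ne\bar x$. Let $\tau_k$ be the number of exceptional iterations $i<k$. Then*

(i) *$\ell_k\ge\ell_i/3$ for $i\le k$, and $\sum_{i<k}e_i^{1/20}\le1$;*

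(ii) *$\rho_i=1$ at every exceptional iteration, and $2.7^{\tau_k}\le25\,\ell_k/\ell_0$;*

(iii) *$V(B_k)\le C(1+V(B_0))(\ell_k/\ell_0)^{0.9}$.*

*Proof.* (i) The numbers $\delta_i$ decrease, so (17) gives $e_k^2\le Ce_i$. This is the first claim. By Lemma 3.2(iii) and (17),

$$\delta_i^{1/80}-\delta_{i+1}^{1/80}\ge\frac{\delta_i^{1/80}}{C\kappa_i^4}\ge\frac{e_i^{1/40}}{C\kappa_i^4}\ge e_i^{1/20}.$$

Summation gives the second claim.

(ii) Let $j$ be exceptional. Then $\nu_j>e_j^{1.1}$, whereas $|d^j|^2\le C\kappa_j^2e_j^2$. So $\rho_j=1$ by Lemma 3.2(ii). It follows that $\nu_{j+1}\le C|d^j|^3$ and $\delta_{j+1}\le C\kappa_j^2e_j^2$.

For $j\le i<k$, monotonicity of $\delta$ now gives $e_i\le C\kappa_je_j\le e_j^{0.999}$. Hence

$$|d^i|\le C\kappa_ie_i\le e_i^{0.999}\le e_j^{0.998}.$$

Lemma 3.2(i) implies $\nu_{i+1}\le\max(\nu_i,C|d^i|^3)$. By induction, $\nu_i\le Ce_j^{2.994}$ for $j<i<k$. If such an $i$ is exceptional, then $e_i^{1.1}<Ce_j^{2.994}$, and consequently

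$$\ell_i\ge2.7\,\ell_j .$$

Apply (i) before the first exceptional iteration and after the last one. If $\tau_k\ge1$ this gives $\ell_k\ge2.7^{\tau_k-1}\ell_0/9$. The case $\tau_k=0$ follows directly from (i).

(iii) We have $|y^i|\le C|s^i|$. Use Lemma 2.1 at the exceptional iterations, and (22) together with (i) at the regular ones. This gives

$$V(B_k)\le C(1+V(B_0))(7/3)^{\tau_k}.$$

Since $7/3<2.7^{0.9}$, the result follows from (ii). □

**PROPOSITION 3.1.** *If Algorithm 1 generates an infinite sequence of tame pairs, then*

$$\liminf_{k\to\infty}\frac{\ell_k}{k\ln k}\ge0.045,\tag{25}$$

*and point (ii) of Theorem 3.1 holds.*

*Proof.* In this proof the constants may depend on the sequence. By Lemma 3.4(i), $\ell_k\to\infty$.

(a) *Proof of (25).* Put $m_i:=m(\xi^i,B_i)$ if $i$ is regular, and $m_i:=e_i^2$ otherwise. By (11), in both cases

$$e_i^2/(16\kappa_i)\le m_i\le e_i^2.\tag{26}$$

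Fix a large $k$. For $i\le k$, tameness, (7) and Lemma 3.4(i) show that $\ln\kappa_i$ and $V(B_i)$ are at most $C\ell_k^{0.9}$.

Call $i<k$ *plain* if both $i$ and $i+1$ are regular, and let $k'$ be the number of plain indices. By Lemma 3.4(ii), $k-k'\le C\ln\ell_k$. At an index that is not plain, (26) and Lemma 3.2(iii) give $m_{i+1}\le C\kappa_i^3m_i$. These indices together increase $\ln m_i$ by at most

$$C\ell_k^{0.9}\ln\ell_k\le C\ell_k^{0.91}.$$

Let $D_i$ be the number given by Lemma 3.3 at a regular iteration $i$. Summing (22) over the regular iterations, we obtain

$$T:=\sum_{i\ \rm plain}(D_i+e_i^{1/20})\le V(B_0)+2+\sum_{i<k\ \rm exceptional}V(B_{i+1})\le C\ell_k^{0.91}.$$

It suffices to consider those $k$ for which $\ell_k\le k\ln k$, so that $k'=k-O(\ln k)$. Multiply the inequalities (23) over the plain indices and use the arithmetic-geometric mean inequality:

$$\ln m_k\le\ln m_0+k'\ln(CT/k')+4T+C\ell_k^{0.91}.$$

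By (26), $\ln m_k\ge-2\ell_k-C\ell_k^{0.9}$. Therefore

$$2\ell_k+C\ell_k^{0.91}\ge k'\ln\frac{k'}{C\ell_k^{0.91}}\ge(0.09-o(1))\,k\ln k,$$

which proves (25).

(b) *Proof of point (ii).* We first show that either assumption leaves only finitely many exceptional iterations. If $g_A$ is affine, then $\nu$ vanishes at all iterates after the first exceptional one, by Lemmas 3.2(i) and 3.4(ii).

In general $\nu_{k+1}\le C|d^k|^2$. This follows from Lemma 3.2(i) if $\rho_k=1$. If $\rho_k<1$, Lemma 3.2(ii) gives $\nu_k\le C|d^k|^2$, and Lemma 3.2(i) applies again. So if $k+1$ is exceptional, then $e_{k+1}^{1.1}<C\kappa_k^2e_k^2$. For large $k$ this forces $|x^{k+1}-\bar x|<|x^k-\bar x|^{1.8}$, in the original norm as well, which the second assumption excludes.

Thus (22) holds for all large $k$. Hence $V(B_k)$ and $\kappa_k$ are bounded, and $\sum D_k<\infty$. Lemma 3.3 gives $\rho_k=1$ eventually, and $m_{k+1}/m_k\to0$. By (26), $e_{k+1}/e_k\to0$. □

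*Proof of Theorem 3.1.* If $e_0$ is small enough, depending on $B_0$, then $(x^0,B_0)$ is tame. Suppose that the pairs of index less than $k$ are tame and that $x^k\neq\bar x$. Lemma 3.4 and (7) show that, for $e_0$ below a threshold independent of $k$,

$$e_k\le e_0^{1/3}\le\varepsilon,\qquad\ln\kappa_k\le\tfrac12\ell_k^{0.9}.\tag{27}$$

So $(x^k,B_k)$ is tame as well. By (18), the algorithm can stop only at $\bar x$. If it does not stop, Proposition 3.1 applies, and (25) implies (6) because $0.045>1/25$. □

## 4. A safeguarded algorithm with global and superlinear convergence.

Far from a solution we must adapt the penalty parameter and keep some control of the matrices. The bound that we impose becomes weaker as the direction becomes shorter. Fix $K\ge0$ and put

$$\Gamma(t):=\exp\big(K+(\max\{0,\ln(1/t)\})^{0.9}\big),\qquad t>0 .$$

The function $\Gamma$ is nonincreasing, and $t\,\Gamma(t)\to0$ as $t\to0$.

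**ALGORITHM 2.** Set $r_{-1}:=0$. Perform Algorithm 1 with the following two steps inserted after step 1.

1a. If $\kappa(B_k)>\Gamma(|d^k|)$, reset $B_k\leftarrow\mathrm{Id}$ and compute $(d^k,\mu^k)$ again.

1b. Set $r_k:=\max\big(r_{k-1},\lceil\|\mu^k\|_\infty\rceil+1\big)$, and use $r=r_k$ in step 3.

The algorithm stops only at a stationary point, so we consider infinite sequences. Our qualification hypothesis at a point $x$ is

$$g_J'(x)\text{ is onto, and some }d\text{ satisfies}\quad g_J(x)+g_J'(x)d=0,\quad g_I(x)+g_I'(x)d<0.\tag{28}$$

It is implied by hypothesis (8) of [3].

**THEOREM 4.1.** *Let $\{x^k\}$ be computed by Algorithm 2. Assume that it lies in a compact set $X$ at every point of which (28) holds. Then:*

(i) *The sequences $\{d^k\}$ and $\{\mu^k\}$ are bounded, and $r_k$ is eventually constant.*

(ii) *The limit points of $\{x^k\}$ are stationary and form a connected set.*

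(iii) *If some limit point $\bar x$ satisfies (4) and (5), then $x^k\to\bar x$, only finitely many resets occur, and conclusions (i) and (ii) of Theorem 3.1 hold.*

*Proof.* (i) After step 1a we always have $\kappa(B_k)\le\Gamma(|d^k|)$.

By (28), continuity and compactness, there are $\eta,R>0$ with the following property. For each $x\in X$ and $|z|\le\eta$, some $d_z$ with $|d_z|\le R$ satisfies

$$g(x)+g'(x)d_z+z\ll0 .$$

If $|d^k|\ge1$, then $\kappa(B_k)\le\exp K$. Comparing the cost of $d^k$ with that of $d_z$ for $z=0$ then bounds $|d^k|$. So $\{d^k\}$ is bounded, and hence so is $|B_kd^k|\le|d^k|\Gamma(|d^k|)$.

If $\mu^k\neq0$, take $z=\eta\mu^k/|\mu^k|$. The sign and complementarity conditions in (2) give

$$\eta|\mu^k|\le(\mu^k)^tg'(x^k)(d^k-d_z)\le|\nabla f(x^k)+B_kd^k|\,(|d^k|+R).$$

Thus $\{\mu^k\}$ is bounded. The nondecreasing integers $r_k$ are therefore eventually equal to some $r$.

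(ii) From (2) and $r_k>\|\mu^k\|_\infty$ we get

$$\Delta_k\ge|d^k|^2_{B_k}\ge|d^k|^2/\Gamma(|d^k|).$$

Since $|v^k|\le|d^k|\le C$, convexity of $z\mapsto\|z^\sharp\|_1$ gives

$$\theta_{r_k}(x^k+\rho d^k+\rho^2v^k)\le\theta_{r_k}(x^k)-\rho\Delta_k+C\rho^2,\qquad\rho\in[0,1].$$

Hence $\rho_k\ge\min(1,\Delta_k/C)$. As $\theta_r$ is bounded below on $X$, we have $\rho_k\Delta_k\to0$, and so $\Delta_k\to0$.

The function $t^2/\Gamma(t)$ is positive and increasing. Therefore $d^k\to0$, and then $B_kd^k\to0$. Passing to the limit in (2) shows that every limit point is stationary. The set of limit points is connected because $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$.

(iii) Along a subsequence converging to $\bar x$ we have $\mu^k\to\bar\lambda$ by (4). So $r>\|\bar\lambda\|_\infty$, and we may use the variables and results of §3.

The values $\theta_r(x^k)$ eventually decrease, and their limit is $\theta_r(\bar x)$. By (17), $\bar x$ is the only limit point in some neighborhood of $\bar x$. Connectedness gives $x^k\to\bar x$.

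Since $|d^k|+|B_kd^k|\to0$, Lemma 3.1 gives $|d^k|\ge e_k/(C\kappa_k)$ for large $k$. The bound enforced in step 1a then implies

$$\ln\kappa_k\le C+(\ell_k+\ln\kappa_k+C)^{0.9}.$$

Hence $(x^k,B_k)$ is tame for all large $k$.

Suppose that there are infinitely many resets, and take one at a large index $j$. Until the next reset, the iterates are those of Algorithm 1 started from $x^j$ with a fixed matrix, namely the identity in the original variables. By (27), each later matrix submitted to the test satisfies $\ln\kappa_k\le\frac12\ell_k^{0.9}$. By (18), its direction satisfies $\ln(1/|d^k|)\ge0.9\,\ell_k$. If $j$ is large enough, the test is therefore passed, also in the original variables. So there is no next reset, a contradiction.

A tail of the sequence is thus an infinite sequence of tame pairs generated by Algorithm 1. Proposition 3.1 applies, and (25) is not affected by a shift of the index. □

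## 5. An example without Q-superlinear convergence.

We show that the assumption in Theorem 3.1(ii) cannot simply be dropped.

**PROPOSITION 5.1.** *Let $\sigma=1/5$, $r=1$, $\beta\in(0,1)$ and $\gamma\in(0,1/2)$. There are a problem with two variables and one equality constraint, and a run of Algorithm 1, with the following properties. The data have Lipschitz second derivatives, and $\bar x=0$ satisfies (1), (4) and (5). All steps are unit steps and $x^k\to0$, but*

$$|x^{3j+1}|\ge\tfrac12|x^{3j}|\quad\text{for all }j,$$

*and $\{B_k^{-1}\}$ is unbounded.*

*Proof.* We take

$$f(x)=\tfrac12(x_1^2-x_2^2)+\chi(x),\qquad g(x)=x_2+\psi(x),$$

where $\chi$ and $\psi$ are sums of bumps. A bump with center $z$ and gradient $b$, where $|b|\le|z|^2$, is $b^t(x-z)$ times a rescaled smooth cutoff. The cutoff equals $1$ near $z$ and is supported within distance $|z|/10$ of $z$.

The derivatives of order $i\le3$ of a bump are $O(|z|^{3-i})$. The supports will be disjoint and will accumulate only at $0$. So $\chi$ and $\psi$ have Lipschitz second derivatives and vanish to second order at $0$. Then $\bar\lambda=0$, $H=\operatorname{diag}(1,-1)$, and (4) and (5) hold.

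We construct cycles of three iterations. Each cycle starts from $x=(P,0)$, with $P\neq0$ small and no bump near $x$, and from a matrix such that

$$a:=B_{11}\in[2,5-|P|],\qquad|B_{12}|\le5,\qquad\Sigma:=\det B/a\in[|P|,1].\tag{29}$$

The first cycle uses $B_0=\operatorname{diag}(2,1)$. The estimates below are uniform as $P\to0$.

(a) *First iteration.* The direction is $(-P/a,0)$, and $\mu=O(P)$. It leads to $(u,0)$, where

$$u=P(1-1/a),\qquad \tfrac12\le u/P\le\tfrac45 .$$

At $(u,0)$ we place bumps with $\nabla\chi=(c,0)$ and $\nabla\psi=(u^2,0)$, where $|c|\le|u|^{5/2}$ is chosen below. The correction is zero. The unit step is accepted, since $f$ decreases by at least $\Delta/2$.

Here $y=a_1s$, with

$$a_1=1-a(c+\mu u^2)/P=1+O(|u|^{3/2}).$$

By (29), $a_1\ge a/5$, so the update is not damped. The new matrix is $\operatorname{diag}(a_1,\Sigma)$.

(b) *Second iteration.* The direction is $t(1,-u^2)$, where $t=-(u+c)/(a_1+\Sigma u^4)$. The multiplier is $O(u^3)$. The trial point is $(u+t,w)$, where

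$$u+t=\frac{-ac+O(u^3)}{a_1+\Sigma u^4},\qquad w=-tu^2=u^3(1+o(1)).$$

We place no bump there, so the correction is $-w(u^2,1)/(1+u^4)$. The corrected point has first coordinate $u+t+O(u^5)$ and second coordinate

$$\eta:=wu^4/(1+u^4)=u^7(1+o(1)).$$

The difference of the two coordinates has opposite signs at $c=\pm|u|^{5/2}$. We choose $c$ to make them equal, and then $c=O(u^3)$. The unit step is accepted, because $\theta_1$ falls from $u^2/2$ to $|\eta|$ while $\Delta=u^2(1+o(1))$.

At $(\eta,\eta)$ we place a bump with $\nabla\chi=(c',0)$, where $c'\in\{0,\eta^2\}$. Both $-s/u$ and $-y/u$ equal $(1,0)+O(u^2)$. So the new matrix is

$$B'=\operatorname{diag}(1,\Sigma)+O(u^2),$$

and its values for the two choices of $c'$ differ by $O(\eta^2/|u|)$.

(c) *Third iteration.* The direction leads to $(P_+,0)$, where

$$P_+=\frac{(B'_{11}-1+B'_{12})\eta-c'}{B'_{11}}=O(u^2\eta).$$

The two possible values of $P_+$ differ by $\eta^2(1+o(1))$ in absolute value. We choose $c'$ so that $P_+\neq0$. The correction is zero. The unit step is accepted, because $\theta_1$ falls from $|\eta|$ to $P_+^2/2$ while $\Delta=|\eta|+O(\eta^2)$.

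Now $-s/\eta=(1,1)+O(u^2)$ and $-y/\eta=(1,-1)+O(u^2)$. This update is damped. By (3), the new matrix $B''$ satisfies

$$B''_{11}=1+\frac4{1+\Sigma}+O(u^2),\qquad B''_{12}=-\frac4{1+\Sigma}+O(u^2),\qquad\det B''=\frac{\Sigma+O(u^2)}5 .$$

Since $\Sigma\ge|P|$ and $P_+=O(P^9)$, conditions (29) hold for $(P_+,B'')$. The new value of $\Sigma$ lies in $[\Sigma/30,\Sigma/10]$.

The construction therefore continues indefinitely. The point $(P,0)$ is at distance at least $|P|/5$ from $(u,0)$. The other points of the cycle have norms of order $|u|^3$, $|u|^7$ and $O(|u|^9)$. So the supports of the bumps are disjoint, and each contains no evaluation point other than its center.

Finally, $|u|\ge|P|/2$ in every cycle, and $(B^{-1})_{22}=1/\Sigma\to\infty$ along the starts of the cycles. □

At the start of each cycle the direction $d$ is tangent, and the tangential component of $(B-H)d$ is $(a-1)d$ with $a\ge2$. Condition (c) of §1.3 thus fails on this run.

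## REFERENCES

[1] P. T. BOGGS AND J. W. TOLLE, *Sequential quadratic programming*, Acta Numerica, 4 (1995), pp. 1–51.

[2] J. F. BONNANS, *Local analysis of Newton-type methods for variational inequalities and nonlinear programming*, Appl. Math. Optim., 29 (1994), pp. 161–186.

[3] J. F. BONNANS AND G. LAUNAY, *Sequential quadratic programming with penalization of the displacement*, SIAM J. Optim., 5 (1995), no. 4.

[4] R. H. BYRD AND J. NOCEDAL, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[5] R. H. BYRD AND J. NOCEDAL, *An analysis of reduced Hessian methods for constrained optimization*, Math. Programming, 49 (1991), pp. 285–323.

[6] R. H. BYRD, R. A. TAPIA, AND Y. ZHANG, *An SQP augmented Lagrangian BFGS algorithm for constrained optimization*, SIAM J. Optim., 2 (1992), pp. 210–241.

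[7] Z. CHEBBI AND M. MOAKHER, *Means of Hermitian positive-definite matrices based on the log-determinant α-divergence function*, Linear Algebra Appl., 436 (2012), pp. 1872–1889.

[8] D. FERNÁNDEZ, *A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems*, Math. Program., 137 (2013), pp. 199–223.

[9] S.-P. HAN, *Superlinearly convergent variable metric algorithms for general nonlinear programming problems*, Math. Programming, 11 (1976), pp. 263–282.

[10] S.-P. HAN, *A globally convergent method for nonlinear programming*, J. Optim. Theory Appl., 22 (1977), pp. 297–309.

[11] Q. JIN AND H. YU, *Global complexity of quasi-Newton method for linear equality constrained problem*, preprint, arXiv:2612.40203.

[12] D.-H. LI AND M. FUKUSHIMA, *On the global convergence of the BFGS method for nonconvex unconstrained optimization problems*, SIAM J. Optim., 11 (2001), pp. 1054–1064.

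[13] D. Q. MAYNE AND E. POLAK, *A superlinearly convergent algorithm for constrained optimization problems*, Math. Programming Stud., 16 (1982), pp. 45–61.

[14] M. J. D. POWELL, *A fast algorithm for nonlinearly constrained optimization calculations*, in Numerical Analysis, Lecture Notes in Math. 630, Springer, Berlin, 1978, pp. 144–157.

[15] M. J. D. POWELL, *The convergence of variable metric methods for nonlinearly constrained optimization calculations*, in Nonlinear Programming 3, Academic Press, New York, 1978, pp. 27–63.

[16] A. RODOMANOV AND Y. NESTEROV, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188 (2021), pp. 744–769.

[17] R. A. TAPIA, *On secant updates for use in general constrained optimization*, Math. Comp., 51 (1988), pp. 181–202.

[18] Y. WU, Y. WANG, AND Y. HU, *On primal superlinear convergence of stabilized sequential quadratic programming*, preprint, arXiv:2611.36313, 2026.
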